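# Spurious Feature Learning at Optimal Width: Exact Early Dynamics of Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Gan, Dziugaite and Mirzasoleiman (2024) quantified how much a core feature and a spurious feature contribute to the output of a two-layer network early in training. Their formulas require width and sample size at least $d^{1+\alpha}$ in dimension $d$. They also assume, without proof, that the network agrees with a linear model on isolated features. We determine these contributions without that assumption, along the whole early trajectory, for both the square and the logistic loss. The width need only be large compared with the elapsed training time, up to an additive logarithm, and the sample size large compared with $d$. A matching example shows that neither condition can be relaxed in general. The assumed agreement turns out to be false for $\tanh$, and we give the correct constant. We also obtain the exact error of separating groups by the network's output, and the exact worst-group test error. When minorities are rare, the ratio of core to spurious contribution tends to the *square* of the ratio of their noise-to-signal ratios, whereas the earlier bound was linear.

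## 1 INTRODUCTION

A classifier trained by gradient descent may come to depend on a feature that accompanies the label in the training set without determining it. It then fails on the minority of examples where the two disagree. A common remedy is to stop training early, infer the groups from the outputs, and rebalance the data. To justify this, one needs to know what the network has learned at each time.

Yang et al. (2024) gave such an analysis for a network of width $m$, trained with step size $\eta$ on $n$ examples in $\mathbb R^d$. Their main theorem states that, for $n,m\gtrsim d^{1+\alpha}$, each feature's contribution grows linearly during the first $O(\sqrt{d^{1-\alpha}/\eta})$ steps. A corollary separates majority from minority groups. A second theorem bounds the core contribution by $\sqrt2R_s/R_c+o(1)$ after order $d\log d/\eta$ steps. Here $R_s$ and $R_c$ are the noise-to-signal ratios of the spurious and core features.

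This leaves three gaps. (1) Both theorems evaluate the network on an isolated feature, which is far from every training point, and they assume that a linear approximation remains valid there. (2) They cover a short initial window and one later time, for the square loss only. (3) It is not known whether the size requirements or the bound $\sqrt2R_s/R_c$ are tight. We close these gaps.

First, we prove that a deterministic recursion gives the contribution of every feature, with an explicit error and no assumption about the trained network. For balanced classes, linear growth holds for all $\eta t=o(\min\{m,d\})$, provided $n/d\to\infty$ and $m/\log n\to\infty$. The entire linear phase is covered once $n/d\to\infty$ and $m/d\to\infty$.

Next, we compute the limiting contributions and the worst-group error for every minority fraction. For vanishing minorities, the ratio of core to spurious contribution is exactly $(R_s/R_c)^2$.

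Finally, we compute the leading finite-width and finite-sample corrections in an example. They show that our conditions have the optimal order.

## 2 RELATED WORK

**Theory of Spurious Feature Learning.** The closest work is Yang et al. (2024), whose model we use. Sagawa et al. (2020), Jain et al. (2024) and Bombari and Mondelli (2025) analyze linear or random-feature predictors, and Hermann et al. (2024) analyze tangent kernels. Fazla and Hashemi (2026) determine the signs of expected group margins in the kernel regime, on an initial interval of unspecified length. Our results concern the finite network with both layers trained. LaBonte and Muthukumar (2026) prove that online SGD from small initialization prefers a linear shortcut to an XOR signal. Their data and scaling differ from ours, and neither result implies the other.

**Simplicity Bias and Linearization.** Hu et al. (2020) proved that, under the square loss, a two-layer network follows a linear model for $O(d\log d/\eta)$ steps, on average over the data. They require $n,m\gtrsim d^{1+\alpha}$. Their theorem for the second layer requires $m\gtrsim d^{2+\alpha}$ and $\eta\ll1$ when the activation has nonzero Gaussian mean, as ReLU does. The coefficients of our recursion (2) are theirs. Chizat et al. (2019) and Boix-Adserà and Littwin (2023) give general conditions under which a model follows its linearization in the parameters.

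Hu et al. approximate the kernel matrix in operator norm. We instead construct an approximate trajectory in *parameter* space and show that gradient descent stays near it, which controls the output away from the data. We borrow the counting of activation changes from Du et al. (2019), a distance-potential argument in the style of Ji and Telgarsky (2020), and a decoupling argument from Vershynin (2012).

## 3 PROBLEM FORMULATION

Fix a constant $B\ge2$ and an activation $\phi$. The letters $C$ (large) and $c_0$ (small) denote positive constants depending only on $B$ and $\phi$. We write $G$ for a standard normal variable and $\Phi$ for its distribution function.

**Features & Groups.** Each label $y\in\{\pm1\}$ has a core feature $v_y\in\mathbb R^d$, and there are spurious features $v_s$. All features are mutually orthogonal. Group $g=(y,s)$ has mean $\mu_g=v_y+v_s$ and contains $n_{y,s}$ training examples. Class $y$ contains $n_y\ge n/B$ examples. Group memberships are fixed, and an example with group mean $\mu_i$ is
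$$x_i=\mu_i+\xi_i,\qquad \xi_i\overset{\rm iid}\sim\mathcal N(0,\Sigma),\qquad \operatorname{Tr}\Sigma=d,\quad\|\Sigma\|\le B,\quad\|\mu_g\|\le B .$$
This is the scaling $\|x_i\|^2\approx d$, $\|XX^\top\|=\Theta(n)$ of Yang et al. Let $P$ be the law of $(x_i,y_i)$ for a uniformly random index $i$. Put $\bar y=\mathbb E_Py$ and $\mu_*=\mathbb E_P[yx]$.

**Neural Network & Training.** With $\tilde x=x/\sqrt d$ and $\theta=(w_r,z_r)_{r\le m}$, the network is
$$f(x;\theta)=\frac1{\sqrt m}\sum_{r=1}^m z_r\phi(w_r\cdot\tilde x).$$
The initialization is symmetric. For $r\le m/2$, draw $w_r\sim\mathcal N(0,I)$ and $z_r\sim\mathrm{Unif}\{\pm1\}$ independently, and set $(w_{r+m/2},z_{r+m/2})=(w_r,-z_r)$.

The activation is either *smooth*, with bounded first and second derivatives, or *piecewise linear*, meaning $\phi(u)=\max(u,0)+a_0\min(u,0)$ with $\phi'(0):=1$. Define
$$\zeta=\mathbb E\phi'(G),\quad\vartheta_0=\mathbb E\phi(G),\quad\vartheta_1=\mathbb E[G\phi'(G)],\quad\kappa=\vartheta_0^2+\frac{3\vartheta_1^2\operatorname{Tr}\Sigma^2}{2d^2},$$
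and assume $\zeta\neq0$. Set
$$(\lambda,p)=\begin{cases}(\phi'(0)/\zeta,\ 1/2)&\text{if }\phi\text{ is smooth},\\(1,\ 1/6)&\text{if }\phi\text{ is piecewise linear.}\end{cases}$$

The loss $\ell(u,y)$ is $(u-y)^2/2$ or $\log(1+\exp(-yu))$. Write $e=-\partial_u\ell$. Then $e(0,y)=\gamma y$, with $\gamma=1$ or $\gamma=1/2$ respectively. Both layers are trained by gradient descent on $\frac1n\sum_i\ell(f(x_i;\theta),y_i)$ with step size
$$\eta\le c_0\big/\big(\vartheta_0^2+1/d+1/m\big).\tag{1}$$
Let $f_t$ be the network after $t$ steps. The *contribution* of a vector $v$ is $f_t(v)-f_t(0)$. It equals $f_t(v)$ whenever $\phi(0)=0$.

**Worst-group Error.** We set $\mathrm{Err}_{wg}(f)=\max_{g=(y,s)}\Pr_{x\sim\mathcal N(\mu_g,\Sigma)}[yf(x)\le0]$.

## 4 TRACKING CORE AND SPURIOUS FEATURES THROUGH EARLY TRAINING

We first describe the whole trajectory. We then specialize to the initial phase and to the end of the linear phase.

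### 4.1 A Deterministic Recursion Gives Every Feature's Contribution

Define $\bar f_t(x)=\beta_t\cdot x+b_t$ by $\beta_0=0$, $b_0=0$ and
$$\beta_{t+1}=\beta_t+\frac{2\zeta^2\eta}d\,\mathbb E_P\big[e(\bar f_t(x),y)\,x\big],\qquad b_{t+1}=b_t+\kappa\eta\,\mathbb E_P\big[e(\bar f_t(x),y)\big].\tag{2}$$
For a horizon $T\ge1$, put $\tau=\eta T/d$, $\iota=|\vartheta_0\bar y|$ and
$$\varepsilon=\Big(\frac{\eta T+\log n}m\Big)^p+\sqrt{\frac dn}+\sqrt{\frac{1+\tau}d},\qquad\mathcal E=\tau\varepsilon+\frac\iota{\sqrt d},\qquad\mathcal E'=\mathcal E+\tau\sqrt{\frac dm}.$$
Note that $\iota=0$ if the classes are balanced or the activation is odd.

**Theorem 1.** *Assume (1), $\log n\le d$ and $\varepsilon\sqrt{1+\tau}\le c_0$. Fix a vector $v$ with $\|v\|\le B$, a group $g$, and $\delta\in(0,1)$. With probability at least $1-\delta-C/d$, the following hold for all $t\le T$.*

*(a) The contribution of $v$ satisfies*
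$$\big|f_t(v)-f_t(0)-\lambda\,\beta_t\cdot v\big|\le C\mathcal E/\delta .$$

*(b) If $m\ge d$, there is a scalar $h_t$, not depending on $g$, such that*
$$\|f_t-\bar f_t-h_t\|_{L^2(Q)}\le C\mathcal E'/\delta$$
*both when $Q$ is the empirical distribution of the inputs and when $Q=\mathcal N(\mu_g,\Sigma)$.*

*(c) In (b), $h_t=0$ if $\vartheta_0=0$. For the square loss and any $\vartheta_0$, $|h_t|\le C(\mathcal E'+\varepsilon\sqrt\tau)/\delta$.*

The proof is in Appendix B.1. For bounded $\tau$, all errors vanish as soon as $n/d\to\infty$ and $m/d\to\infty$, however slowly. This includes ReLU with both layers trained. At the sizes $n,m\ge d^{1+\alpha}$, $\alpha<1/4$, of earlier work, the errors vanish for $\eta T=o(d^{1+\alpha/7})$. That is polynomially longer than $d\log d$.

### 4.2 Contributions Grow Linearly until $\eta t$ Reaches $\min\{m,d\}$

**Corollary 2.** *Assume the hypotheses of Theorem 1 with $T=t$. Each of the following holds with probability at least $1-\delta-C/d$:*
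$$\begin{aligned}f_t(v_y)-f_t(0)&=2\gamma\lambda\zeta^2\,\frac{\eta t}d\,\frac{y\,n_y}n\,\|v_y\|^2\ \pm\ C(\tau^2+\tau\iota+\mathcal E/\delta),\\ f_t(v_s)-f_t(0)&=2\gamma\lambda\zeta^2\,\frac{\eta t}d\,\frac{n_{1,s}-n_{-1,s}}n\,\|v_s\|^2\ \pm\ C(\tau^2+\tau\iota+\mathcal E/\delta).\end{aligned}$$
*If $\iota=0$, the error is $o_P(\eta t/d)$ whenever $n/d\to\infty$, $m/\log n\to\infty$ and $\eta t=o(\min\{m,d\})$.*

The proof is in Appendix B.2. Applying Theorem 1 at dyadic horizons makes the estimate simultaneous in $t$, at the cost of a factor logarithmic in the number of steps.

For piecewise linear activations and the square loss, the leading terms are those of Theorem 4.1 of Yang et al., now without their Assumption A.1. At constant step size, their window of $d^{(1-\alpha)/2}$ steps becomes $o(d)$ steps. On their own window, width $m\gg d^{(1-\alpha)/2}+\log n$ suffices in place of $d^{1+\alpha}$.

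**The Isolated-feature Assumption Can Fail.** Take $\phi=\tanh$, the square loss, $\eta=1$, and a feature with $|\mu_*\cdot v|$ bounded below. After one step, the linear model of Yang et al. outputs
$$\frac{2\zeta^2}{dn}\sum_iy_i\,x_i\cdot v=\frac{2\zeta^2}d\big(\mu_*\cdot v+o_P(1)\big).$$
By Corollary 2, the network outputs $\frac{2\zeta}d(\mu_*\cdot v+o_P(1))$. Since $0<\zeta<1$, the difference has order $1/d$, whereas their assumption requires $d^{-1-\Omega(\alpha)}$. The factor $\lambda$ is therefore needed in their theorem. It arises because an isolated feature produces preactivations near zero, where the slope is $\phi'(0)$ rather than $\zeta$.

**Corollary 3 (Exact separability of groups).** *Let $d\to\infty$ under the hypotheses of Theorem 1(b), with $T=t$. Put $\varsigma_t=(\beta_t^\top\Sigma\beta_t)^{1/2}$ and suppose $\mathcal E'/\varsigma_t\to0$. Among rules that distinguish two groups $g,g'$ by thresholding $f_t$, the least average of the two error rates is*
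$$\Phi\Big(-\frac{|\beta_t\cdot(\mu_g-\mu_{g'})|}{2\varsigma_t}\Big)+o_P(1).$$
*This holds on fresh examples. It also holds on the training set if both groups have size $\Omega(n)$.*

The proof is in Appendix B.2. Suppose $\iota=0$, $\tau\to0$, and $\mu_*^\top\Sigma\mu_*$ is bounded below. Then the condition holds whenever $n/d,m/d\to\infty$, and $\beta_t$ may be replaced by $\mu_*$ throughout the formula.

### 4.3 The Core Feature Is Suppressed Quadratically

Now take the square loss and balanced classes, and let $d\to\infty$ with a fixed number of features. As in the proof of Theorem 4.3 of Yang et al., let the features be eigenvectors of the noise covariance, $\Sigma v_j=\sigma_j^2v_j$. We keep $\sigma_j>0$ and $\|v_j\|>0$ fixed and write $R_j=\sigma_j/\|v_j\|$.

Both core features have ratio $R_c$. Two spurious features $s_1,s_{-1}$ have ratio $R_s$, and for some $\rho\in[0,1/2)$,
$$n_{y,s_y}/n\to(1-\rho)/2,\qquad n_{y,s_{-y}}/n\to\rho/2 .$$
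Any other spurious features thus occur in a vanishing fraction of the data.

**Theorem 4.** *In this setting assume (1), $\log n\le d$, $\tau\to\infty$ and $\tau\varepsilon\to0$. Define*
$$Z=R_c^2+R_s^2+2R_c^2R_s^2+2\rho(1-\rho),\qquad a_c=\frac{R_s^2+2\rho(1-\rho)}Z,\qquad a_s=\frac{(1-2\rho)R_c^2}Z .$$
*Then, in probability,*
$$f_T(v_y)-f_T(0)\to\lambda y\,a_c,\qquad f_T(v_{s_y})-f_T(0)\to\lambda y\,a_s,$$
$$\mathrm{Err}_{wg}(f_T)\to\Phi\bigg(\frac{a_s-a_c}{\sqrt{2R_c^2a_c^2+2R_s^2a_s^2}}\bigg).$$

The proof is in Appendix B.3. A suitable $T$ exists whenever $n/d,m/d\to\infty$. The values $a_c,a_s$ come from a classical least-squares calculation, and the content of the theorem is that the finite network attains them.

The case treated by Yang et al. is $\rho=0$. There $a_c/a_s=(R_s/R_c)^2$ and $a_c\le(R_s/R_c)^2$, compared with their bound $\sqrt2R_s/R_c$. For general $\rho$, the limiting worst-group accuracy is below chance exactly when
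$$(1-2\rho)R_c^2>R_s^2+2\rho(1-\rho).$$

## 5 THE WIDTH AND SAMPLE CONDITIONS CANNOT BE RELAXED

The identity activation satisfies our assumptions with $\lambda=1$. For it we can compute the leading deviation from (2).

**Proposition 5.** *Take $\phi(u)=u$, $\Sigma=I$, the square loss, $\eta=1$ and $n\ge d$. Let $N=\min\{m,d\}\to\infty$ and $t=\lfloor aN\rfloor$ for a fixed $a\in(0,c_0]$. Then*
$$f_t(\mu_*)-\beta_t\cdot\mu_*=-\frac td\Big[\|\mu_*\|^2\Big(\frac tm+\frac{2t}n\Big)\pm Ca^2+o_P(1)\Big].$$

The proof is in Appendix B.4. Suppose $\|\mu_*\|$ is bounded below and $\min\{m,n\}=O(d)$. Then $t/m+2t/n\gtrsim a$, so for small $a$ the relative error stays bounded away from zero.

Hence $n/d\to\infty$ and $m/d\to\infty$ are both necessary for the conclusion of Theorem 1(a), with vanishing error, on the time scale $\eta t\asymp d$. The window of Corollary 2 is also optimal. For $m=O(d)$ this follows from the proposition. For larger $m$ it follows from the quadratic term of (2), displayed in Appendix B.4, which has the same sign.

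## 6 CONCLUSION

We determined the contributions of core and spurious features throughout the linear phase of training, with no assumption on the network's behaviour away from the data. This gives exact errors for group separation and for the worst group. The size conditions are optimal over the class of activations considered. We do not claim a lower bound for each individual activation, nor that the exponent $1/6$ is sharp. Minibatch training and deeper networks are not covered.

## A SIMPLICITY BIAS AT FINITE WIDTH

**Setting and Notation.** We work under the hypotheses of Theorem 1. They imply that $d$ is large, $n\ge d$ and $\eta T+\log n\le m$. Put
$$\Lambda=d^{-1/2}+m^{-1/2}\le\varepsilon,\qquad\alpha_0=\big((\eta T+\log n)/m\big)^{1/3}.$$
Here $w_r,z_r$ denote the *initial* weights, and $W_0$ has rows $w_r$. Parameter vectors are listed neuron by neuron. Define
$$\psi(x)=\nabla_\theta f(x;\theta_0)=m^{-1/2}\big(z_r\phi'(w_r\cdot\tilde x)\tilde x,\ \phi(w_r\cdot\tilde x)\big)_r,\qquad\mathbf 1=m^{-1/2}(0,1)_r .$$
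We write $\|\cdot\|_Q$ for the $L^2(Q)$ norm and $\|\cdot\|_n$ for its empirical version. Let $Ju=(\langle\psi(x_i),u\rangle)_i$, and let $J_t$ be the corresponding Jacobian at $\theta_t$. Adjoints refer to the empirical inner product. With $e_t=(e(f_t(x_i),y_i))_i$, gradient descent reads $\theta_{t+1}=\theta_t+\eta J_t^*e_t$.

We use four standard facts.

- An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $\exp(-u^2/2L^2)$.
- A $k\times l$ matrix whose rows are independent, centered and $L$-subgaussian in every direction has expected norm at most $CL(\sqrt k+\sqrt l)$.
- For Gaussian polynomials of bounded degree, each fixed $L^q$ norm is at most a constant times the $L^2$ norm.
- A binomial variable with mean at most $R/6$ reaches $R$ with probability at most $2^{-R}$.

Call $x$ *regular* if $x=0$, or if at most $16\alpha_0m$ neurons satisfy $|w_r\cdot x|\le\alpha_0\|x\|$.

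**Lemma A.1.** *There is an event $\Omega$ of probability at least $1-C/d$ on which:*

1. *$\max_i\|x_i\|\le C\sqrt d$, $\|X\|\le C\sqrt n$, $\|W_0\|\le C(\sqrt m+\sqrt d)$ and $\|W_0v\|\le C\sqrt m$.*
2. *The point $v$ and all $x_i$ are regular, and the irregular points have $\mathcal N(\mu_g,\Sigma)$-measure at most $n^{-3}$.*
3. *$\|\langle\psi-\vartheta_0\mathbf 1,u\rangle\|_Q\le C\Lambda\|u\|$ for all $u$ and both measures $Q$ of Theorem 1(b).*

*Proof.* Item 1 follows from the first two facts and $\log n\le\min\{d,m\}$. A fixed $x$ is irregular with probability at most $2^{-8\alpha_0m}\le n^{-5}$, because $\alpha_0m\ge\log n$. A union bound and Markov's inequality give item 2.

Both measures $Q$ have second-moment matrix at most $CI$. Hence every matrix $U$ satisfies
$$\mathbb E_Q\|U\tilde x\|^2\le C\|U\|_F^2/d.\tag{3}$$
If $U$ is the first-layer block of $u$, the first-layer part of $\langle\psi(x),u\rangle$ is at most $C\|U\tilde x\|$ in absolute value. So (3) handles this part of item 3.

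It remains to treat $\Psi(x)=m^{-1/2}\phi(W_0\tilde x)$, which is $C\Lambda$-Lipschitz by the bound on $\|W_0\|$. Let $q_r=\|\Sigma^{1/2}w_r\|/\sqrt d$. The quantity $(m^{-1}\sum_r(q_r-1)^2)^{1/2}$ has mean at most $C/\sqrt d$ and is $C/\sqrt{md}$-Lipschitz in the weights. It is therefore at most $C\Lambda$, except with probability $\exp(-d)$. Condition on such a $W_0$.

We have $\mathbb E\phi(q_rG)=\vartheta_0+O(|q_r-1|)$. So, for $x$ drawn from any group,
$$\|\mathbb E\Psi(x)-\vartheta_0m^{-1/2}(1,\dots,1)\|\le C\Lambda .$$
Moreover $Y=\Psi(x)-\mathbb E\Psi(x)$ is $C\Lambda$-subgaussian in every direction, and $\mathbb E\|Y\|^2\le Cm^{-1}\sum_rq_r^2\le C$. This proves item 3 for Gaussian $Q$.

For empirical $Q$, let $M$ have columns $Y_i=\Psi(x_i)-\mathbb E\Psi(x_i)$. We need $\|M\|\le C\Lambda\sqrt n$. Let $S$ be a uniformly random set of columns. Splitting off the diagonal of $M^\top M$ gives
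$$\|M\|^2\le\max_i\|Y_i\|^2+4\,\mathbb E_S\|M_S^\top M_{S^c}\|.$$
Given $M_{S^c}$, the rows of $M_S^\top M_{S^c}$ are independent, centered and $C\Lambda\|M_{S^c}\|$-subgaussian. Thus
$$\mathbb E\|M\|^2\le C+C\Lambda^2\log n+C\Lambda\sqrt n\,\mathbb E\|M\|.$$
Since $\Lambda^2n\ge1$, this gives $\mathbb E\|M\|\le C\Lambda\sqrt n$. Finally, $\|M\|$ is $C\Lambda$-Lipschitz in the underlying Gaussians, so the same bound holds except with probability $\exp(-n)$. ∎

**Lemma A.2.** *Let $Q$ be either measure above, or the point mass at $v$ or at $0$. On $\Omega$, if $\|\theta-\theta_0\|^2\le6\eta T$, then for all $u$,*
$$\|\langle\nabla f(\cdot;\theta)-\psi,u\rangle\|_Q\le\frac{C\varepsilon}{\sqrt d}\|u\|,\qquad\|f(\cdot;\theta)-\langle\psi,\theta-\theta_0\rangle\|_Q\le\frac{C\varepsilon}{\sqrt d}\|\theta-\theta_0\|.$$

*Proof.* Inequality (3) also holds for the two point masses. Write $\theta-\theta_0=(V_r,a_r)_r$, and let $U$ be the first-layer block of $u$. The second-layer part of the first expression is at most $C\|u\|\|V\tilde x\|/\sqrt m$. By (3), its $Q$-norm is at most $C\varepsilon\|u\|/\sqrt d$.

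The first-layer part is at most $\pi(x)^{1/2}\|U\tilde x\|$, where
$$\pi(x)=\frac1m\sum_r\Big((z_r+a_r)\phi'\big((w_r+V_r)\cdot\tilde x\big)-z_r\phi'(w_r\cdot\tilde x)\Big)^2 .$$
For smooth $\phi$, $\pi(x)\le C(1+\|\tilde x\|^2)\eta T/m$. For piecewise linear $\phi$, we always have $\pi\le C$. The slope of neuron $r$ at $x\ne0$ changes only if $|w_r\cdot x|\le\alpha_0\|x\|$ or $\|V_r\|>\alpha_0$. At a regular point this concerns at most $16\alpha_0m+6\eta T/\alpha_0^2\le22\alpha_0m$ neurons, so $\pi(x)\le C\alpha_0\le C\varepsilon^2$.

Together with (3), this proves the first bound for the discrete measures. For Gaussian $Q$, apply Cauchy–Schwarz with
$$(\mathbb E_Q\pi^2)^{1/2}\le C(\varepsilon^2+n^{-3/2})\le C\varepsilon^2,\qquad(\mathbb E_Q\|U\tilde x\|^4)^{1/2}\le C\|U\|_F^2/d.$$
The second bound follows by integrating the first along the segment from $\theta_0$ to $\theta$, since $f(\cdot;\theta_0)=0$. ∎

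**Lemma A.3.** *On $\Omega$, for all $t\le T$, we have $\eta\|J_t\|^2\le1/4$ and*
$$\|\theta_t-\theta_0\|^2+\frac\eta2\sum_{k<t}\|e_k\|_n^2\le6\eta t .$$

*Proof.* The displayed inequality is trivial at $t=0$. Suppose it holds at $t$. Lemmas A.1 and A.2 give $\|J_t\|\le|\vartheta_0|+C\Lambda$, so $\eta\|J_t\|^2\le1/4$ by (1). They also give $\|J_t(\theta_t-\theta_0)-f_t\|_n\le C\varepsilon\sqrt\tau\le1$. Both losses satisfy $u\,e(u,y)\le1-e(u,y)^2/2$. So the next step increases $\|\theta_t-\theta_0\|^2$ by
$$2\eta\langle e_t,J_t(\theta_t-\theta_0)\rangle_n+\eta^2\|J_t^*e_t\|^2\le\eta\big(2+2\|e_t\|_n-\tfrac34\|e_t\|_n^2\big)\le\eta\big(6-\tfrac12\|e_t\|_n^2\big).\qquad∎$$

**Lemma A.4.** *For $t\le T$, the recursion (2) satisfies $\mathbb E_Pe(\bar f_t,y)^2\le1$ and*
$$\|\beta_{t+1}-\beta_t\|\le C\eta/d,\qquad|b_t|\le C(\tau+\iota),\qquad|b_t|\le C\sqrt\kappa\,(\tau\sqrt d+\iota).$$

*Proof.* For the logistic loss, $|e|\le1$. For the square loss, (2) is gradient descent with features $(\sqrt{2/d}\,\zeta x,\sqrt\kappa)$. Their second-moment matrix has norm at most $C(1/d+\kappa)\le1/\eta$, so the loss does not increase. This proves the first claim, and Cauchy–Schwarz gives the bound on $\beta_{t+1}-\beta_t$.

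If $\vartheta_0=0$, then $\kappa\le C/d$, and both bounds on $b_t$ follow from $|b_t|\le\kappa\eta T$.

If $\vartheta_0\ne0$, then $\kappa\ge\vartheta_0^2$, so only the first bound on $b_t$ needs proof. Let $b(\beta)$ be the zero of the decreasing, 1-Lipschitz function $b\mapsto\mathbb E_Pe(\beta\cdot x+b,y)$. Since $\kappa\eta\le1$, $b_{t+1}$ lies between $b_t$ and $b(\beta_t)$. It therefore suffices to show $|b(\beta)|\le C(|\bar y|+\|\beta\|)$.

For the square loss, $b(\beta)=\bar y-\beta\cdot\mathbb E_Px$. For the logistic loss, $b=b(\beta)$ solves
$$\mathbb E_P\,\mathrm{sigmoid}(\beta\cdot x+b)=(1+\bar y)/2\in[1/B,\,1-1/B].$$
Chebyshev's inequality gives $|b|\le C(1+\|\beta\|)$, which suffices if $\|\beta\|\ge1$. Otherwise $b$ is bounded, and $|b|\le C|\mathrm{sigmoid}(b)-\frac12|\le C(|\bar y|+\|\beta\|)$. ∎

The last lemma identifies the parameter directions that produce linear and constant functions. With $\chi_r=(w_r^\top\Sigma w_r/d-1)/2$, define
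$$A\beta=m^{-1/2}(z_r\beta,\ w_r\cdot\beta)_r,\qquad\omega=m^{-1/2}\big(\vartheta_1z_r\Sigma w_r/d,\ \vartheta_0+\vartheta_1\chi_r\big)_r .$$
Then $\mathbb E\|A\beta\|^2=2\|\beta\|^2$ and $\mathbb E\|\omega\|^2=\kappa$. Since $\operatorname{Tr}\Sigma^2\ge d$ and $C$ may depend on $\phi$, we also have $|\vartheta_0|+|\vartheta_1|/d\le C\kappa$.

**Lemma A.5.** *Let $\beta,b$ be deterministic. Expectations without a subscript are over the initialization and the inputs.*

*(i) If $\bar e(x,y)=e(\beta\cdot x+b,y)$ satisfies $\mathbb E_P\bar e^2\le1$, then*
$$\mathbb E\Big\|\frac1n\sum_i\bar e(x_i,y_i)\psi(x_i)-\frac\zeta{\sqrt d}A\,\mathbb E_P[\bar ex]-\mathbb E_P[\bar e]\,\omega\Big\|^2\le C\Big(\frac1{d^2}+\frac1n\Big).$$

*(ii) For $x$ drawn from any group,*
$$\mathbb E\Big(\tfrac{\sqrt d}{2\zeta}\langle\psi(x),A\beta\rangle-\beta\cdot x\Big)^2\le C\|\beta\|^2\Big(\frac1d+\frac dm\Big),\qquad\mathbb E\big(\langle\psi(x),\omega\rangle-\kappa\big)^2\le C\Big(\frac{\kappa^2}d+\frac\kappa m\Big).$$

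*(iii) With $\psi_v=\psi(v)-\psi(0)$,*
$$\mathbb E\Big(\tfrac{\sqrt d}{2\zeta}\langle\psi_v,A\beta\rangle-\lambda\beta\cdot v\Big)^2\le C\|\beta\|^2\Lambda^2,\qquad\mathbb E\langle\psi_v,\omega\rangle^2\le\frac Cd\Big(\kappa^2+\frac\kappa m\Big).$$

*Proof.* Let $F(a,q)=\mathbb E\phi(a+qG)$. Its partial derivatives are $F_1=\mathbb E\phi'(a+qG)$ and $F_2=\mathbb E[G\phi'(a+qG)]$. They are bounded, and differentiating the Gaussian density shows that they are smooth for $q>0$. Hence, for all $a$ and all $q>0$,
$$\begin{gathered}|F_1-\zeta|+|F_2-\vartheta_1|\le C(|a|+|q-1|),\\|F-\vartheta_0-\zeta a-\vartheta_1(q-1)|\le C\big(a^2+(q-1)^2\big).\end{gathered}\tag{4}$$

(i) Replacing the sample average by $\mathbb E_P[\bar e\psi]$ costs at most $\frac Cn\mathbb E_P[\bar e^2(1+\|\tilde x\|^2)]\le C/n$ in mean square. The last inequality holds because $\bar e$ is either bounded or affine in $x$ within each group.

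Put $k=\Sigma\beta/(\beta^\top\Sigma\beta)^{1/2}$, or $k=0$ if the denominator vanishes. Then $\|k\|^2\le B$. Write $\xi=kG'+\xi'$, where $G'$ is standard normal and $\xi'\sim\mathcal N(0,\Sigma')$ is independent of it, with $\Sigma'=\Sigma-kk^\top$. Since $\beta\cdot\xi'=0$, the value of $\bar e$ is determined by the group and $G'$. Given these, $x\sim\mathcal N(\nu,\Sigma')$, where $\nu$ is the group mean plus $kG'$.

Fix a neuron $w$, and set
$$a=\frac{w\cdot\nu}{\sqrt d},\qquad q^2=\frac{w^\top\Sigma'w}d=1+2\chi-\frac{(w\cdot k)^2}d,\qquad k_w=\frac{\Sigma'w}{q\sqrt d}.$$
Gaussian conditioning gives
$$\mathbb E_{\xi'}\phi(w\cdot\tilde x)=F(a,q),\qquad\mathbb E_{\xi'}[\phi'(w\cdot\tilde x)x]=\nu F_1(a,q)+k_wF_2(a,q).$$
We have $\|k_w\|^2\le B$, and
$$\|k_w-\Sigma w/\sqrt d\|\le C\big(|q-1|+|w\cdot k|/\sqrt d\big),\qquad q-1=\chi-\frac{(w\cdot k)^2}{2d}-\frac{(q-1)^2}2 .$$
Over $w$, the $L^4$ norms of $a$ and $q-1$ are at most $C\|\nu\|/\sqrt d$ and $C/\sqrt d$ respectively. So (4) yields
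$$\Big(\mathbb E_{\theta_0}\big\|\mathbb E_{\xi'}\psi(x)-\zeta A\nu/\sqrt d-\omega\big\|^2\Big)^{1/2}\le C(1+\|\nu\|^2)/d .$$
Multiply by $\bar e$ and average over the group and $G'$. Since $\mathbb E_P[\bar e\nu]=\mathbb E_P[\bar ex]$, the Minkowski and Cauchy–Schwarz inequalities give (i).

(ii) Fix $x\neq0$, and put $q=\|\tilde x\|$ and $\hat x=x/\|x\|$. Each inner product is an average of $m/2$ independent terms. Gaussian integration by parts, together with $\mathbb E[\chi\mid w\cdot\hat x=G]=(G^2-1)\hat x^\top\Sigma\hat x/(2d)$, gives
$$\begin{aligned}\mathbb E_{\theta_0}\sqrt d\,\langle\psi(x),A\beta\rangle&=2F_1(0,q)\,\beta\cdot x,\\\mathbb E_{\theta_0}\langle\psi(x),\omega\rangle&=\vartheta_0F(0,q)+\frac{3\vartheta_1}{2d}\,q\,F_2(0,q)\,\hat x^\top\Sigma\hat x.\end{aligned}\tag{5}$$
The individual terms have second moments at most $Cd\|\beta\|^2(1+q^2)$ and $C\kappa(1+q^2)$ respectively. This accounts for the errors involving $m$. Over $x$, both $q-1$ and $\hat x^\top\Sigma\hat x-\operatorname{Tr}\Sigma^2/d$ have $L^4$ norm $O(d^{-1/2})$. Inserting this and (4) into (5) gives the remaining errors.

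(iii) The case $v=0$ is trivial. Otherwise, repeat the calculation at $x=v$ with $\phi-\phi(0)$ in place of $\phi$. Now $q\le B/\sqrt d$. The individual terms have second moments at most $Cd\|\beta\|^2q^2$ and $C\kappa q^2$. In (5), $F_1(0,q)=\lambda\zeta+O(q)$, and the second mean is $O(\kappa q)$. ∎

## B PROOFS OF THE THEOREMS

### B.1 Proof of Theorem 1

For a nonnegative random variable $Y$, write $Y\prec a$ if $\mathbb E[Y;\Omega]\le Ca$. We bound the maximum over $t\le T$ of each error in this sense. Markov's inequality then gives the theorem.

**Step 1: the comparison trajectory.** Define
$$u_t=\frac{\sqrt d}{2\zeta}A\beta_t+\frac{b_t}\kappa\,\omega,\qquad\Delta_t=\theta_t-\theta_0-u_t .$$
If $\kappa=0$, then $b_t=0$ and $\omega=0$, and the second term of $u_t$ is omitted. Set $D_t=\langle\psi,u_t\rangle-\bar f_t$ and $N_t=f_t-\langle\psi,\theta_t-\theta_0\rangle$, so that
$$f_t-\bar f_t=\langle\psi,\Delta_t\rangle+D_t+N_t.\tag{6}$$

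Any random linear map $L$ satisfies $\max_{t\le T}\|L\beta_t\|\le\sum_{t<T}\|L(\beta_{t+1}-\beta_t)\|$. The increments are deterministic and have total length at most $C\tau$. Lemmas A.4 and A.5 therefore give, for both measures $Q$ of part (b),
$$\max_t\|u_t\|\prec\tau\sqrt d+\iota,\qquad\max_t\|D_t\|_Q\prec\tau\big(d^{-1/2}+\sqrt{d/m}\big)+\iota\Lambda,\tag{7}$$
$$\max_t|\langle\psi_v,u_t\rangle-\lambda\beta_t\cdot v|\prec\tau\Lambda+\iota/\sqrt d\le\mathcal E.\tag{8}$$

**Step 2: it nearly follows gradient descent.** Let $\bar e_t=(e(\bar f_t(x_i),y_i))_i$. Then
$$\Delta_{t+1}=\Delta_t+\eta J^*(e_t-\bar e_t)+\eta r_t,\qquad r_t=\Big(J^*\bar e_t-\frac{u_{t+1}-u_t}\eta\Big)+(J_t-J)^*e_t.\tag{9}$$
By (2), the first term of $r_t$ is exactly the vector in Lemma A.5(i). Its mean square is at most $C\varepsilon^2/d$. On $\Omega$, the second term has norm at most $C\varepsilon\|e_t\|_n/\sqrt d$ by Lemma A.2, and $\eta\sum_{t<T}\|e_t\|_n^2\le12\eta T$ by Lemma A.3. Hence
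$$R:=\Big(\eta\sum_{t<T}\|r_t\|^2\Big)^{1/2}\prec\varepsilon\sqrt\tau.\tag{10}$$

**Step 3: errors are not amplified.** Put $k_t=e_t-\bar e_t$. The function $e(\cdot,y)$ is nonincreasing and 1-Lipschitz, so $\langle k_t,f_t-\bar f_t\rangle_n\le-\|k_t\|_n^2$. Using (6) and $\eta\|J\|^2\le1$, on $\Omega$ we get
$$\begin{aligned}\|\Delta_t+\eta J^*k_t\|^2&\le\|\Delta_t\|^2-\eta\|k_t\|_n^2+2\eta\|k_t\|_n\|D_t+N_t\|_n\\&\le\|\Delta_t\|^2+\eta\|D_t+N_t\|_n^2 .\end{aligned}$$
By (9) and induction from $\Delta_0=0$,
$$\|\Delta_t\|\le\Big(\eta\sum_{j<t}\|D_j+N_j\|_n^2\Big)^{1/2}+\eta\sum_{j<t}\|r_j\|\le\sqrt{\tau d}\,\Big(\max_j\|D_j+N_j\|_n+R\Big).$$
Lemmas A.2 and A.3 give $\|N_j\|_n\le C\varepsilon\sqrt\tau$. With (7) and (10),
$$\max_t\frac{\|\Delta_t\|}{\sqrt d}\prec\tau\varepsilon+\tau\sqrt{\frac\tau d}+\tau\sqrt{\frac{\eta T}m}+\frac\iota{\sqrt d}\Big(\sqrt\tau+\sqrt{\frac{\eta T}m}\Big)\le C\mathcal E.\tag{11}$$
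The last inequality uses $\sqrt\tau\le1+\tau$, $\iota\le C$ and $\eta T\le m$. Apply Lemma A.2 again, now with $\|\theta_t-\theta_0\|\le\|u_t\|+\|\Delta_t\|$. For all four measures of that lemma,
$$\max_t\|N_t\|_Q\prec\mathcal E.\tag{12}$$

**Step 4: conclusions.** For (a), write
$$f_t(v)-f_t(0)=\langle\psi_v,u_t\rangle+\langle\psi_v,\Delta_t\rangle+N_t(v)-N_t(0).$$
On $\Omega$, $\|\psi_v\|\le C/\sqrt d$ by item 1 of Lemma A.1. So (8), (11) and (12) prove (a).

For (b), set $h_t=\vartheta_0\langle\mathbf 1,\Delta_t\rangle$. Since $m\ge d$, item 3 of Lemma A.1 gives $\|\langle\psi,\Delta_t\rangle-h_t\|_Q\le C\|\Delta_t\|/\sqrt d$. Then (6), (7), (11) and (12) give $\max_t\|f_t-\bar f_t-h_t\|_Q\prec\mathcal E'$.

For (c), the case $\vartheta_0=0$ is immediate. Otherwise take the square loss, so that $e_t-\bar e_t=-(f_t-\bar f_t)$. Item 3 of Lemma A.1 gives $\|J\mathbf 1-\vartheta_0\|_n\le C\Lambda$. Hence $q:=\vartheta_0\langle J\mathbf 1,1\rangle_n$ lies in $[\vartheta_0^2/2,2\vartheta_0^2]$, and $\eta q\le1$. The inner product of (9) with $\vartheta_0\mathbf 1$ yields
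$$|h_{t+1}|\le(1-\eta q)|h_t|+C\eta\big(\|f_t-\bar f_t-h_t\|_n+\|r_t\|\big).$$
Sum the geometric series, applying Cauchy–Schwarz to the terms $\|r_t\|$. This gives
$$\max_t|h_t|\le C\big(\max_t\|f_t-\bar f_t-h_t\|_n+R\big)\prec\mathcal E'+\varepsilon\sqrt\tau.\qquad∎$$

### B.2 Proof of Corollaries 2 and 3

By Lemma A.4, for $k\le t$,
$$\|e(\bar f_k,y)-\gamma y\|_{L^2(P)}\le\|\bar f_k\|_{L^2(P)}\le C(\tau+\iota).$$
Summing (2) gives $\|\beta_t-2\gamma\zeta^2\tau\mu_*\|\le C\tau(\tau+\iota)$. By orthogonality,
$$\mu_*\cdot v_y=\frac{y\,n_y}n\|v_y\|^2,\qquad\mu_*\cdot v_s=\frac{n_{1,s}-n_{-1,s}}n\|v_s\|^2 .$$
Theorem 1(a) now gives Corollary 2.

For Corollary 3, recall that $\bar f_t$ is deterministic. Within group $g$, the values $(\bar f_t(x)-\bar f_t(\mu_g))/\varsigma_t$ are therefore independent standard normals, on training and fresh examples alike. By Theorem 1(b), $(f_t-\bar f_t-h_t)/\varsigma_t$ has mean square $o_P(1)$ under $\mathcal N(\mu_g,\Sigma)$. The same holds on the group's training examples if there are $\Omega(n)$ of them.

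Markov's inequality, the Glivenko–Cantelli theorem and the uniform continuity of $\Phi$ now show that the distribution function of $(f_t-\bar f_t(\mu_g)-h_t)/\varsigma_t$ within the group converges uniformly to $\Phi$, in probability. The shift $h_t$ is common to both groups. For two normal laws of equal variance the best threshold is the midpoint of the means, which gives the stated error. ∎

### B.3 Proof of Theorem 4

Constants in this proof may also depend on the fixed features. Their span is $\Sigma$-invariant and contains all group means, so (2) keeps $\beta_t$ in it. On this span, in the coordinates $a_j=\beta\cdot v_j$, the population loss is
$$L=\frac12\sum_{y,s}\frac{n_{y,s}}n\,(\beta\cdot v_y+\beta\cdot v_s+b-y)^2+\frac12\sum_jR_j^2a_j^2 .$$
It is strongly convex in $(\beta,b)$, uniformly in $d$.

Suppose $\kappa>0$, so that $\kappa\ge1/(Cd)$. Then (2) is preconditioned gradient descent on $L$, with preconditioner at least $1/(Cd)$. Its step size is at most the inverse smoothness, as shown in Lemma A.4. So the excess loss contracts by a factor $1-\eta/(Cd)$ per step, and $(\beta_T,b_T)$ is within $C\exp(-\tau/C)$ of the minimizer. If $\kappa=0$, the same holds for minimization with $b=0$.

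The minimizer depends continuously on the group fractions, so we may compute it at their limits. There $a_j=0$ for every feature of vanishing frequency. The limiting loss is invariant under exchanging the two core features, exchanging $s_1$ and $s_{-1}$, and negating all coordinates. By uniqueness, the minimizer has $b=0$, $\beta\cdot v_y=ya_c$ and $\beta\cdot v_{s_y}=ya_s$ for some numbers $a_c,a_s$. The normal equations are
$$(1+2R_c^2)a_c+(1-2\rho)a_s=1,\qquad(1-2\rho)a_c+(1+2R_s^2)a_s=1-2\rho .$$
Their determinant is $2Z$, and their solution is the pair in the theorem.

The hypotheses imply $m\ge d$ eventually, and $\mathcal E'+\varepsilon\sqrt\tau\to0$. Theorem 1(a) gives the two contributions. By parts (b) and (c), the law of $yf_T(x)$ in each group tends to a normal law with variance $2R_c^2a_c^2+2R_s^2a_s^2>0$. Its mean is $a_c+a_s$ in group $(y,s_y)$, $a_c-a_s$ in group $(y,s_{-y})$, and $a_c$ in every other group. Since $a_s>0$, the groups $(y,s_{-y})$ have the largest error. ∎

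### B.4 Proof of Proposition 5

Write $\mu=\mu_*$, $\tau=t/d$ and $K=d/N$, so that $K\tau\le a$. In this proof, $W_k$ and $z_k$ denote the two layers after $k$ steps. Set
$$\hat\mu=\frac1n\sum_iy_ix_i,\qquad\hat H=\frac1n\sum_ix_ix_i^\top,\qquad H=\mathbb E\hat H .$$
The network is $f_k(x)=\hat\beta_k\cdot x$, with $\hat\beta_k=W_k^\top z_k/\sqrt{md}$. Put $p_k=\hat\mu-\hat H\hat\beta_k$ and $M_k=(\|z_k\|^2I+W_k^\top W_k)/m$. A gradient step adds $z_kp_k^\top/\sqrt{md}$ to $W_k$ and $W_kp_k/\sqrt{md}$ to $z_k$. Therefore
$$\hat\beta_{k+1}=\hat\beta_k+\frac{M_kp_k}d+\frac{(\hat\beta_k\cdot p_k)\,p_k}{md},\qquad\|M_{k+1}-M_k\|\le\frac{4\|\hat\beta_k\|\|p_k\|+\|M_k\|\|p_k\|^2/d}m .$$

**Expansion in time.** With probability tending to one,
$$\|\hat H\|,\ \|\hat\mu\|\le C,\qquad\|M_0\|\le CK,\qquad\|M_0\mu\|,\ \|M_0\hat\mu\|\le C\sqrt K .$$
As long as $\|\hat\beta_k\|\le1$ and $\|M_k-M_0\|\le1$, we have $\|\hat\beta_{k+1}\|\le(1+C/N)\|\hat\beta_k\|+C\sqrt K/d$. For small $a$ and $N\ge1/a$, induction then gives, for all $k\le t$,
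$$\|\hat\beta_k\|\le C\sqrt K\,\tau\le Ca,\qquad\|M_k-M_0\|\le Ca^2 .$$
Thus $\hat\beta_{k+1}-\hat\beta_k=M_0(\hat\mu-\hat H\hat\beta_k)/d+O(a^2/d)$. Summing once gives $\hat\beta_k=(k/d)M_0\hat\mu+O(a\sqrt K\tau)$. Substituting this back and using $\|M_0\mu\|\le C\sqrt K$,
$$\mu\cdot\hat\beta_t=\tau\,\mu^\top M_0\hat\mu-\frac{t(t-1)}{2d^2}\,\mu^\top M_0\hat HM_0\hat\mu+O(a^2\tau).$$
The recursion (2) reads $\beta_{k+1}=\beta_k+2(\mu-H\beta_k)/d$. Hence
$$\mu\cdot\beta_t=2\tau\|\mu\|^2-\frac{t(t-1)}{2d^2}\,4\mu^\top H\mu+O(a^2\tau).$$

**The two coefficients.** Write $M_0=2I+\Gamma$, where $\Gamma=\frac2m\sum_{r\le m/2}(w_rw_r^\top-I)$ is independent of the data. A bilinear form of $\Gamma$ in bounded vectors independent of it is $o_P(1)$. So $\mu^\top M_0\hat\mu=2\|\mu\|^2+o_P(1)$, and
$$\mu^\top M_0\hat HM_0\hat\mu=4\mu^\top H\mu+4\big\langle(\hat H-H)\mu,\ \hat\mu-\mu\big\rangle+\big\langle\Gamma\mu,\ \hat H\Gamma\hat\mu\big\rangle+o_P(1).$$

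Each inner product has the form $\langle\frac1l\sum_jU_j,\frac1l\sum_jV_j\rangle$. The pairs $(U_j,V_j)$ are independent and centered, with bounded covariances and $\mathbb E\|U_j\|^2\|V_j\|^2\le Cd^2$. For the first, $l=n$. For the second, $l=m/2$ and we condition on the data. Separating diagonal and off-diagonal terms bounds the variance by $C(d^2/l^3+d/l^2)=o(K^2)$.

The respective means are
$$\frac{d+1}n\|\mu\|^2\qquad\text{and}\qquad\frac2m\big((\mu\cdot\hat\mu)\operatorname{Tr}\hat H+\mu^\top\hat H\hat\mu\big)=\frac{2d}m\|\mu\|^2+o_P(K).$$
Consequently
$$\mu^\top M_0\hat HM_0\hat\mu-4\mu^\top H\mu=\Big(\frac{4d}n+\frac{2d}m\Big)\|\mu\|^2+o_P(K).$$
Subtracting the two expansions and using $K\tau\le a$ proves the proposition. ∎
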